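# The Computational Cost of Sparse Mean Estimation with Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-sparse mean in $\mathbb R^d$ from i.i.d. samples whose one-dimensional marginals have only a bounded $\alpha$-th central moment, with $1<\alpha<2$. Exhaustive search reaches Euclidean error $\varepsilon$ from $\widetilde O(k\varepsilon^{-q})$ samples, where $q=\alpha/(\alpha-1)$. Efficient algorithms are known to be statistically optimal, up to logarithms, when the variance is bounded or the mean is dense. We show that sparsity and infinite variance together create a polynomial gap, even though no sample is corrupted. Statistical query algorithms and low-degree tests need $k^{2-\alpha/2-\kappa}\varepsilon^{-q}$ samples for every $\kappa>0$, once $d$ is a large enough polynomial in $k$. We match this exponent with a polynomial-time estimator using $\widetilde O(k^{2-\alpha/2}\varepsilon^{-q})$ samples. This guarantee assumes a moment condition on pairs of coordinates, which holds for the hard instances and for all Gaussian scale mixtures. Without it, the estimator uses $\widetilde O(k^{2/\alpha}\varepsilon^{-q})$ samples, which still improves on coordinatewise estimation for every $\alpha\in(1,2)$.

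## 1 Introduction

For the mean of a random vector, heavy tails have so far carried little computational cost. Under bounded covariance, the optimal rate of Lugosi and Mendelson (2019) is attainable in polynomial time (Hopkins, 2020). When the variance may be infinite, Cherapanamjeri et al. (2022) determine the optimal rate and again attain it in polynomial time. We ask whether this remains true when the mean is sparse.

We observe $n$ independent copies of $X\in\mathbb R^d$, whose mean $\mu$ has at most $k$ nonzero entries. Throughout, $1<\alpha<2$, $q=\alpha/(\alpha-1)>2$ and $\xi=X-\mu$. The goal is an estimate with $\|\widehat\mu-\mu\|_2\le\varepsilon\nu^{1/\alpha}$ under the following standard condition.

**Assumption 1 (Directional moment).** $\mathbb E|\langle v,\xi\rangle|^\alpha\le\nu$ for every unit vector $v$.

A search over all sparse directions succeeds with $\widetilde O(k\varepsilon^{-q})$ samples (Proposition 3), but takes time exponential in $k$. The obvious efficient method estimates each coordinate robustly and keeps the $k$ largest. It needs accuracy $\varepsilon/\sqrt k$ per coordinate, and hence $\widetilde O(k^{q/2}\varepsilon^{-q})$ samples. The two bounds agree at $\alpha=2$, while the exponent $q/2$ diverges as $\alpha\to1$. To our knowledge, the only other efficient guarantee ignores sparsity and uses $O(d\varepsilon^{-q})$ samples. This leaves the following question.

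> *Can a sparse mean be estimated efficiently from a number of samples nearly linear in $k$ when the variance is infinite? If not, what is the right exponent of $k$?*

We prove that the first answer is negative for statistical query (SQ) algorithms and low-degree tests. We also identify the exponent as $2-\alpha/2$ under one further condition.

**Assumption 2 (Pair moment).** For all nonnegative weights $(a_{jl})_{j\ne l}$ summing to one,
$$\mathbb E\Big(\sum_{j\neq l}a_{jl}\,\xi_j^2\xi_l^2\Big)^{\alpha/4}\le\nu .$$

This condition is homogeneous of degree $\alpha$, so it asks for no more integrability than Assumption 1. By Jensen's inequality, it holds if, given some latent variable, the $\xi_j$ are pairwise independent with second moments at most $h^2$, where $\mathbb Eh^\alpha\le\nu$. It also covers Gaussian scale mixtures $\xi=hg$, where $g\sim N(0,\Sigma)$ is independent of $h$ and $\Sigma$ is arbitrary. For these, Assumption 1 implies Assumption 2 with $3\nu$ in place of $\nu$. Multivariate Student and elliptical stable laws are examples.

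**Proposition 1 (Informal).** *A polynomial-time estimator reaches error $\varepsilon\nu^{1/\alpha}$ from $\widetilde O(k^{2-\alpha/2}\varepsilon^{-q})$ samples under Assumptions 1 and 2, and from $\widetilde O(k^{2/\alpha}\varepsilon^{-q})$ samples under Assumption 1 alone.*

**Proposition 2 (Informal).** *Fix $\kappa>0$, let $d$ be a large enough polynomial in $k$, and let $n\le k^{2-\alpha/2-\kappa}\varepsilon^{-q}$. Even under both assumptions, an SQ algorithm needs $2^{k^{\Omega(1)}}$ queries to reach error $\varepsilon\nu^{1/\alpha}$. Tests of degree $k^{\Omega(1)}$ fail to detect a sparse mean of twice that norm.*

**Contributions.**

- We exhibit a statistical–computational gap for a sparse mean that is caused by tails alone. The samples are i.i.d. and the confidence level is constant.
- We give a semidefinite program that prunes whole samples and clips individual entries at two levels. It attains the exponent of the lower bound, with the same dependence on $\varepsilon$.
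- Under Assumption 1 alone, we reduce the efficient exponent from $q/2$ to $2/\alpha$. In particular, a number of samples subquadratic in $k$ suffices for every $\alpha>1$.

**Table 1.** Sample sizes, omitting logarithms and the common factor $\varepsilon^{-q}$.

| Method | Assumptions | Efficient | Samples | $\alpha=1.5$ | $\alpha=1.1$ |
|---|---|---|---|---|---|
| Exhaustive search | 1 | no | $k$ | $k$ | $k$ |
| Cherapanamjeri et al. (2022) | 1 | yes | $d$ | $d$ | $d$ |
| Coordinatewise | 1 | yes | $k^{q/2}$ | $k^{1.5}$ | $k^{5.5}$ |
| This paper | 1 | yes | $k^{2/\alpha}$ | $k^{1.34}$ | $k^{1.82}$ |
| This paper | 1, 2 | yes | $k^{2-\alpha/2}$ | $k^{1.25}$ | $k^{1.45}$ |
| This paper, lower bound | 1, 2 | SQ, low degree | $k^{2-\alpha/2-\kappa}$ | $k^{1.25-\kappa}$ | $k^{1.45-\kappa}$ |

### 1.1 Related Work

**Infinite variance.** The scalar rate $(\log(1/\delta)/n)^{1/q}$ is due to Bubeck et al. (2013) and Devroye et al. (2016). The closest work to ours is Cherapanamjeri et al. (2022), which treats dense means under Assumption 1. For sparse regression, Sun et al. (2020) obtain the rate $\sqrt k(\log d/n)^{1/q}$, which has the coordinatewise form. Tajdini et al. (2026) obtain the optimal rate for dense regression by pruning large residuals. Our outer loop uses their schedule of a warm start, contracting residual rounds on fresh blocks, and one accurate final round.

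**Sparse means.** Under bounded variance, rates linear in $k$ are known even with outliers, by inefficient methods (Prasad et al., 2020; Peng et al., 2026). With adversarial outliers, efficient algorithms use about $k^2$ samples, both for Gaussian data (Balakrishnan et al., 2017) and under bounded covariance and coordinatewise fourth moments (Diakonikolas et al., 2022). There is matching evidence of hardness (Diakonikolas et al., 2017; Brennan and Bresler, 2020). Those lower bounds use outliers to cancel the mean, so they do not apply to uncorrupted samples. See Cherapanamjeri and Lee (2024) for a comparison of heavy tails and adversarial contamination.

**Techniques.** Lemma 2 is a form of the Maurey–Nikishin factorization theorem (Maurey, 1974); a related minimax argument appears in Steinhardt et al. (2018). Our covariance constraint is the dual of the sparse PCA relaxation of d'Aspremont et al. (2007). The hard instance contains a planted non-expanding set, as in Applebaum et al. (2010) and Bhaskara et al. (2010). We analyze it in the SQ model of Feldman et al. (2017) and in the coordinate version of the low-degree framework (Hopkins, 2018; Kunisky, 2025). The analysis uses the passage to a spread subfamily from Alweiss et al. (2021), and conditions away small dense subgraphs as in Dhawan et al. (2025).

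## 2 Estimation Algorithms

### 2.1 Polynomial-Time Estimation by Pruning and Clipping

Let $\|x\|_{(s)}$ be the largest Euclidean norm of at most $s$ coordinates of $x$. Let $\mathrm{top}_k(x)$ keep the $k$ entries of largest magnitude and set the others to zero. Let $\mathrm{clip}_\tau$ project each entry onto $[-\tau,\tau]$, and let $\|\cdot\|_{\max}$ be the largest absolute entry of a matrix.

> **Algorithm 1: Prune**
>
> **Input:** vectors $Z_1,\dots,Z_n$, accuracy $\zeta\in(0,1)$, sparsity $s$, parameter $\lambda\in[1,s]$.
>
> 1. Set $\eta=\zeta^q$, $H=\eta^{-1/\alpha}$, $V=\eta H^2$, $\tau=\sqrt sH$ and $\Lambda=\lambda^{2/\alpha-1}$.
> 2. Set $Y_i=\mathrm{clip}_\tau(Z_i)$ and $\bar Y_i=\mathrm{clip}_{\Lambda\tau}(Z_i)$.
> 3. Find $w\in[0,1]^n$ and a symmetric matrix $M\preceq13VI$ such that
>    - (a) $\frac1n\sum_i(1-w_i)\le7\eta$;
>    - (b) $\frac1n\sum_iw_i|\bar Y_{ij}-Y_{ij}|\le9\zeta/\sqrt s$ for every $j$;
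>    - (c) $\big\|\frac1n\sum_iw_iY_iY_i^\top-M\big\|_{\max}\le9\lambda V/s$.
> 4. Return $\frac1n\sum_iw_iY_i$, or $0$ if the program is infeasible.

> **Algorithm 2: Sparse mean estimation**
>
> **Input:** samples, $k,\alpha,\nu,\varepsilon,\delta$, and $\lambda$.
>
> 1. Divide the samples by $\nu^{1/\alpha}$. Set $s=2k$, $t_0=\lceil\log_2(12\sqrt k)\rceil$ and $\delta'=\delta/(t_0+2)$.
> 2. Let $\widehat\mu_0$ be $\mathrm{top}_k$ of the coordinatewise median of $\lceil8\log(d/\delta')\rceil$ samples.
> 3. For $t=1,\dots,t_0+1$:
>    - Set $R_t=2^{t_0+1-t}$. Set $\zeta_t=1/1440$ if $t\le t_0$, and $\zeta_t=\varepsilon/720$ otherwise.
>    - Take $\lceil s\lambda^{2/\alpha-1}\zeta_t^{-q}\log(7d^2/\delta')\rceil$ fresh samples and put $Z_i=(X_i-\widehat\mu_{t-1})/(6R_t)$.
>    - Set $\widehat\mu_t=\mathrm{top}_k\big(\widehat\mu_{t-1}+6R_t\,\mathsf{Prune}((Z_i),\zeta_t,s,\lambda)\big)$.
> 4. Return $\nu^{1/\alpha}\widehat\mu_{t_0+1}$.

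The parts of Algorithm 1 have the following roles.

- **Pruning.** Discarding an event of probability $\eta$ moves the mean by at most $\zeta$ in every direction. Lemma 2 shows that one such event accounts for the infinite variance in all directions at once. The weights $w$ stand in for this unknown event.
- **Two clipping levels.** When $d$ is large, every sample may contain huge entries, so entries must also be clipped. Clipping biases can accumulate across coordinates. Constraint (b) controls the bias from entries between the two levels.
- **Covariance certificate.** Entries above the upper level cause significant bias only within a fraction $O(\eta/\lambda)$ of the samples. Constraint (c) limits the influence of any set of samples that small.

Constraint (b) becomes feasible at about $s\lambda^{2/\alpha-1}/\eta$ samples. Under Assumption 2 and for $\lambda\ge\sqrt s$, constraint (c) becomes feasible at about $s^2/(\lambda\eta)$ samples. The two requirements meet at $\lambda=s^{\alpha/2}$.

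**Theorem 1 (Efficient estimation).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. Consider either of two cases:*

1. *Assumptions 1 and 2 hold, $\lambda=(2k)^{\alpha/2}$ and $\gamma=2-\alpha/2$.*
2. *Assumption 1 holds, $\lambda=2k$ and $\gamma=2/\alpha$.*

*Then, for an absolute constant $C$, Algorithm 2 uses at most*
$$C^q\,k^{\gamma}\big(\varepsilon^{-q}+\log(2k)\big)\log(d/\delta)$$
*samples. With probability at least $1-\delta$, its output satisfies $\|\widehat\mu-\mu\|_2\le\varepsilon\nu^{1/\alpha}$.*

**Remark 1 (Running time).** The algorithm solves $O(\log 2k)$ semidefinite feasibility problems of size polynomial in $n$ and $d$. Approximate solutions suffice, since doubling the right-hand sides of the constraints changes only the constants in the analysis. The algorithm takes $\alpha$ and $\nu$ as inputs.

### 2.2 The Statistical Benchmark

The next bound follows from the net argument of Prasad et al. (2020). We record it to establish the statistical side of the gap.

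**Proposition 3 (Exhaustive search).** *Under Assumption 1, for $\varepsilon\le 1$, some estimator reaches error $\varepsilon\nu^{1/\alpha}$ with probability $1-\delta$ from $C^q\big(k\log(ed/k)+\log(1/\delta)\big)\varepsilon^{-q}$ samples.*

*Proof.* Let $\mathcal N$ be the union of $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{2k,d\}$. We may take $\log|\mathcal N|=O(k\log(ed/k))$. Median-of-means estimates a scalar mean to within $O(\nu^{1/\alpha}(\log(2/\delta_0)/n)^{1/q})$ with probability $1-\delta_0$ (Bubeck et al., 2013). Taking $\delta_0=\delta/|\mathcal N|$ gives estimates $m_v$ with $|m_v-\langle v,\mu\rangle|\le\varepsilon\nu^{1/\alpha}/4$ for all $v\in\mathcal N$. Let $\widehat\mu$ minimize $\max_{v\in\mathcal N}|m_v-\langle v,x\rangle|$ over $k$-sparse $x$. Then $\|\widehat\mu-\mu\|_2\le2\max_{v\in\mathcal N}\langle v,\widehat\mu-\mu\rangle\le\varepsilon\nu^{1/\alpha}$. ∎

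### 2.3 Proofs

Call a random vector $Z$, not necessarily centered, *$\sigma$-bounded* if it satisfies the inequality of Assumption 1 with $(\xi,\nu)$ replaced by $(Z,\sigma^\alpha)$. Call it *$\sigma$-regular* if it satisfies the inequalities of both assumptions in this sense. Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

**Lemma 1 (Shifts).** *If $Z$ is $\sigma$-bounded and $\theta\in\mathbb R^d$, then $Z+\theta$ is $3(\sigma+\|\theta\|_2)$-bounded. The same holds with "regular" in place of "bounded".*

**Lemma 2 (Finite-variance events).** *Let $Z$ be $1$-bounded and $\eta\in(0,1)$. After enlarging the probability space, there is an event $G$ with $\Pr(G^c)\le\eta$ and*
$$\mathbb E[ZZ^\top\mathbf 1_G]\preceq4\eta^{1-2/\alpha}I.$$
*If $Z$ is $1$-regular, there is also an event $G$ with $\Pr(G^c)\le\eta$ and $\mathbb E[Z_j^2Z_l^2\mathbf 1_G]\le2\eta^{1-4/\alpha}$ for all $j\ne l$.*

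**Lemma 3 (Pruning step).** *Suppose that either $Z$ is $1$-regular and $\lambda=s^{\alpha/2}$, or $Z$ is $1$-bounded and $\lambda=s$. Run Algorithm 1 on $n\ge s\Lambda\zeta^{-q}\log(7d^2/\delta)$ independent copies of $Z$. With probability at least $1-\delta$, its output $\widehat\theta$ satisfies $\|\widehat\theta-\mathbb EZ\|_{(s)}\le60\zeta$.*

*Proof of Theorem 1.* We may assume $\nu=1$. For every $x$,
$$\|\mathrm{top}_k(x)-\mu\|_2\le2\|x-\mu\|_{(2k)}.\tag{1}$$
To see this, let $J$ be the union of the supports of $\mathrm{top}_k(x)$ and $\mu$. The vector $\mathrm{top}_k(x)$ is a best $k$-sparse approximation of $x_J$, so $\|\mathrm{top}_k(x)-x_J\|_2\le\|\mu-x_J\|_2$. The triangle inequality gives (1).

Markov's inequality gives $\Pr(|\xi_j|>4)\le1/4$. By Hoeffding's inequality, all coordinatewise medians are within $4$ of the means with probability $1-\delta'$. On this event, (1) yields $\|\widehat\mu_0-\mu\|_2\le8\sqrt{2k}\le R_1$.

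Now condition on the rounds before $t$, and suppose $\|\widehat\mu_{t-1}-\mu\|_2\le R_t$. Since $3(1+R_t)\le6R_t$, Lemma 1 shows that $Z=(X-\widehat\mu_{t-1})/(6R_t)$ is $1$-regular in case 1 and $1$-bounded in case 2. Lemma 3 and (1) give, with probability $1-\delta'$,
$$\|\widehat\mu_t-\mu\|_2\le2\cdot6R_t\cdot60\zeta_t=720\zeta_tR_t.$$
The right side equals $R_{t+1}$ for $t\le t_0$, and equals $\varepsilon$ in the last round. A union bound over the $t_0+2$ stages proves the error guarantee. In both cases $s\Lambda=(2k)^\gamma$, so adding the block sizes gives the sample bound. ∎

## 3 Lower Bound

An SQ algorithm accesses the distribution by adaptively submitting functions $\phi:\mathbb R^d\to[0,1]$. If $x=\mathbb E\phi(X)$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{x(1-x)/n}\}$ of $x$. This models the accuracy available from $n$ samples.

A function of the $n\times d$ data matrix has *column degree* at most $D$ if it is a sum of functions that each depend on at most $D$ columns. Every polynomial of degree $D$ has this property.

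**Theorem 2 (Computational lower bound).** *Fix $\alpha\in(1,2)$ and $\kappa>0$, and let $\beta=\min\{\kappa/2,1-\alpha/2\}$. Suppose that $k\ge k_0(\alpha,\kappa)$ and*
$$d\ge k^{60/\beta},\qquad0<\varepsilon\le1/200,\qquad n\le k^{2-\alpha/2-\kappa}\varepsilon^{-q}.$$
*Let $D=\lfloor k^{\beta/4}\rfloor$. There are distributions $\mathcal D_\emptyset$ and $(\mathcal D_S)_{S\subseteq[d],|S|=k}$ satisfying Assumptions 1 and 2 with $\nu=1$. The mean of $\mathcal D_\emptyset$ is zero, and the mean of $\mathcal D_S$ is supported on $S$ and has norm greater than $2\varepsilon$. Moreover:*

1. *Any algorithm using $\mathrm{VSTAT}(n)$ that reaches error $\varepsilon$ with probability $2/3$ on each of these distributions makes at least $2^D/6$ queries.*
2. *Let $\mathbb Q=\mathcal D_\emptyset^{\otimes n}$, and let $\mathbb P$ be the uniform mixture of the laws $\mathcal D_S^{\otimes n}$. There is a law $\widetilde{\mathbb P}$ with $\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le5/k$ such that every $f$ of column degree at most $D$ satisfies*
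$$|\mathbb E_{\widetilde{\mathbb P}}f-\mathbb E_{\mathbb Q}f|\le3k^{-1/2}\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

*Proof sketch.* Take $\varepsilon$ constant and write $n_*=k^{2-\alpha/2}$. Every coordinate has a *dip* of size $\sqrt k$ with probability $1/k$, offset by a constant shift of about $1/\sqrt k$. For coordinates in $S$, all dips occur in *special* samples, which have probability $k^{-\alpha/2}$.

In special samples, these coordinates also have rare upward *spikes* that cancel the dips in conditional expectation. The cancellation keeps the directional $\alpha$-moments bounded. It also leaves the constant shift uncompensated, so the mean on $S$ is about $1/\sqrt k$ per coordinate.

A given coordinate in $S$ spikes with probability $1/n_*$, and two given coordinates in $S$ dip together with probability $1/n_*$. When $n\ll n_*$, a typical small set of columns from $S$ therefore looks like a set of null columns. The few atypical sets are imitated by chance among the $d$ null columns. Appendix C contains the full proof.

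**Remark 2 (Interpretation).** An estimator with error $\varepsilon$ distinguishes $\mathbb Q$ from $\mathbb P$, and hence from $\widetilde{\mathbb P}$, by checking whether $\|\widehat\mu\|_2>\varepsilon$. Both parts of Theorem 2 are unconditional statements about restricted models of computation. For general polynomial-time algorithms they are evidence of hardness, not a proof.

**Remark 3 (Dimension).** Some lower bound on $d$ is necessary, because $O(d\varepsilon^{-q})$ samples suffice in polynomial time. We have not optimized the exponent $60/\beta$.

## 4 Conclusion

With only $\alpha<2$ moments, a sparse mean can be estimated from about $k$ samples, but SQ algorithms and low-degree tests need about $k^{2-\alpha/2}$. A polynomial-time estimator attains the latter exponent under Assumptions 1 and 2. Under Assumption 1 alone, our lower and upper exponents are $2-\alpha/2$ and $2/\alpha$. They differ by $(2-\alpha)^2/(2\alpha)$, and we leave this difference open. It is also open whether the lower bound follows by reduction from a standard average-case assumption.

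## Appendix A: Proofs of Lemmas 1 and 2 (Shifts and Finite-Variance Events)

A *density matrix* is a positive semidefinite matrix of trace one. Let $A=\sum_ja_ju_ju_j^\top$ be the spectral decomposition of a density matrix. For independent uniform signs $\epsilon_j$, the vector $v=\sum_j\epsilon_j\sqrt{a_j}u_j$ has unit norm. Khintchine's inequality (Szarek, 1976) gives $\mathbb E_\epsilon|\langle v,z\rangle|\ge(z^\top Az/2)^{1/2}$ for every $z$. By Jensen's inequality, every $\sigma$-bounded $Z$ therefore satisfies
$$\mathbb E(Z^\top AZ/2)^{\alpha/2}\le\sigma^\alpha.\tag{2}$$

*Proof of Lemma 1.* The directional bound follows from Minkowski's inequality. For the pair bound, put $R=\|\theta\|_2$ and expand $(Z_j+\theta_j)(Z_l+\theta_l)$ into four terms. The triangle inequality in $L_2(a)$ gives
$$\Big(\sum a_{jl}(Z_j+\theta_j)^2(Z_l+\theta_l)^2\Big)^{1/2}\le\Big(\sum a_{jl}Z_j^2Z_l^2\Big)^{1/2}+R\Big(\sum a_{jl}Z_j^2\Big)^{1/2}+R\Big(\sum a_{jl}Z_l^2\Big)^{1/2}+R^2.$$
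Raise both sides to the power $\alpha/2<1$, use subadditivity, and take expectations. By (2) and Jensen's inequality, the result is at most
$$\sigma^\alpha+2(\sqrt2R\sigma)^{\alpha/2}+R^\alpha\le(1+\sqrt2)(\sigma^\alpha+R^\alpha)\le\big(3(\sigma+R)\big)^\alpha.\qquad∎$$

*Proof of Lemma 2.* We prove a general claim. Let $0<r<1$, and let $F$ be a random positive semidefinite $m\times m$ matrix with $\mathbb E(\operatorname{tr}AF)^r\le1$ for every density matrix $A$. Put $b=\eta^{1-1/r}$. We claim that some random variable $g\in[0,1]$ satisfies $\mathbb E(1-g)\le\eta$ and $\mathbb E[gF]\preceq2bI$.

Consider the convex set
$$\mathcal K=\{\mathbb E[gF]:\ 0\le g\le1,\ \mathbb E(1-g)\le\eta,\ \mathbb E[g\operatorname{tr}F]<\infty\}.$$
For a density matrix $A$, let $A'=\frac34A+\frac1{4m}I$ and $g_A=\mathbf 1\{\operatorname{tr}A'F\le\eta^{-1/r}\}$. Markov's inequality gives $\mathbb E(1-g_A)\le\eta$, and $g_A\operatorname{tr}F$ is bounded. Thus $\mathbb E[g_AF]\in\mathcal K$, and
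$$\operatorname{tr}\big(A\,\mathbb E[g_AF]\big)\le\tfrac43\mathbb E[g_A\operatorname{tr}A'F]\le\tfrac43\eta^{-(1-r)/r}\,\mathbb E(\operatorname{tr}A'F)^r\le\tfrac43b.\tag{3}$$

Suppose that $\mathcal K$ misses the open convex set $\{M:M\prec2bI\}$. Then some nonzero symmetric $A$ satisfies $\inf_{M\in\mathcal K}\operatorname{tr}AM\ge\sup_{M\prec2bI}\operatorname{tr}AM$. The supremum is finite only if $A\succeq0$. After normalizing $A$ to trace one, it equals $2b$. This contradicts (3) and proves the claim.

Using an independent uniform variable, let $G$ occur with conditional probability $g$. For the first statement, apply the claim with $F=ZZ^\top/2$ and $r=\alpha/2$, using (2). For the second, apply it with $F=\mathrm{diag}\big((Z_j^2Z_l^2)_{j\ne l}\big)$ and $r=\alpha/4$. ∎

## Appendix B: Proof of Lemma 3 (Pruning Step)

Write $\mathbb E_n$ for the sample average and $L=\log(7d^2/\delta)$. We use three standard inequalities from Boucheron et al. (2013).

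- **(I1)** Let $F=\sup_f\mathbb E_nf$ over a class of functions with values in $[0,B]$. Then $F\le2\mathbb EF+BL/n$ with probability at least $1-e^{-L}$. Indeed, $nF/B$ is self-bounding, so $\log\mathbb Ee^{nF/B}\le(e-1)n\mathbb EF/B$ by their Theorem 6.12. The class may consist of one function.
- **(I2)** If $|f|\le B$ and $\mathbb Ef^2\le\sigma^2$, then $|\mathbb E_nf-\mathbb Ef|\le\sqrt{2\sigma^2L/n}+4BL/(3n)$ with probability at least $1-2e^{-L}$. This is Bernstein's inequality.
- **(I3)** For $d$ centered functions as in (I2), $\mathbb E\max_j|\mathbb E_nf_j|\le\sqrt{2\sigma^2\log(2d)/n}+B\log(2d)/(3n)$. This follows from their Corollary 2.6.

The definitions give $\eta H=H^{1-\alpha}=\zeta$, $\eta V=\zeta^2$ and $V/\tau=\zeta/\sqrt s$. The sample size condition says $L/n\le\eta/(s\Lambda)$, so
$$\frac{\Lambda\tau L}n\le\frac\zeta{\sqrt s},\qquad\frac{\Lambda VL}n\le\frac{\zeta^2}s,\qquad\frac{\tau^2L}n\le\frac V\Lambda.\tag{4}$$

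Lemma 2 at level $\eta/\lambda$ gives an event $G'$ with
$$\Pr(G'^c)\le\eta/\lambda,\qquad\mathbb E[Z_j^2\mathbf 1_{G'}]\le4\Lambda V\quad\text{for all }j.\tag{5}$$
Intersecting the events that Lemma 2 provides at level $\eta$, we also obtain an event $G$ with $\Pr(G^c)\le2\eta$ and
$$\Sigma:=\mathbb E[ZZ^\top\mathbf 1_G]\preceq4VI.$$
In the regular case, $G$ also satisfies $\mathbb E[Z_j^2Z_l^2\mathbf 1_G]\le2\eta H^4$ for $j\neq l$. We attach the two indicators to each sample, so that the resulting triples are i.i.d. They are used only in the analysis.

**Feasibility.** We show that $w=\mathbf 1_G$ is feasible with high probability.

For (a), inequality (I1) gives $\mathbb E_n\mathbf 1_{G^c}\le4\eta+L/n\le7\eta$.

For (b), note that $|\bar Y_j-Y_j|\le\min\{\Lambda\tau,Z_j^2/\tau\}$. By (I1) and (4),
$$\mathbb E_n[|\bar Y_j-Y_j|\mathbf 1_G]\le8V/\tau+\Lambda\tau L/n\le9\zeta/\sqrt s.$$

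For (c), let $\widehat\Sigma=\mathbb E_n[YY^\top\mathbf 1_G]$. By (I1) and (4), $\widehat\Sigma_{jj}\le9V$ for all $j$. Since $\widehat\Sigma\succeq0$, all its entries are at most $9V$ in absolute value. If $\lambda=s$, we may therefore take $M=0$.

In the regular case, $\lambda=s^{\alpha/2}\ge\sqrt s$ and $\Lambda=s/\lambda\le s$. Let $M$ have the diagonal of $\widehat\Sigma$ and the off-diagonal entries of $\Sigma$. Then $M\preceq\Sigma+9VI\preceq13VI$. Fix $j\ne l$. Clipping preserves signs and reduces magnitudes, so Cauchy–Schwarz gives
$$|\mathbb E\widehat\Sigma_{jl}-\Sigma_{jl}|\le\mathbb E\big[|Z_jZ_l|\mathbf 1_G\mathbf 1\{\max(|Z_j|,|Z_l|)>\tau\}\big]\le\sqrt{2\eta H^4}\sqrt{8V/\tau^2}=\frac{4V}{\sqrt s}\le\frac{4\lambda V}s.$$
By (I2) and (4),
$$|\widehat\Sigma_{jl}-\mathbb E\widehat\Sigma_{jl}|\le\sqrt{\frac{4\eta H^4L}n}+\frac{4\tau^2L}{3n}\le\frac{2V}{\sqrt{s\Lambda}}+\frac{4V}{3\Lambda}\le\frac{4\lambda V}s.$$
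Hence (c) holds.

**Accuracy.** Let $w$ be any feasible weight vector, and let $v$ be any $s$-sparse unit vector, so that $\|v\|_1\le\sqrt s$. Put $U=\bar Y\mathbf 1_{G'}$. Then
$$\langle v,\widehat\theta-\mathbb EZ\rangle=\underbrace{\langle v,\mathbb E_nU-\mathbb EZ\rangle}_{E_1}-\underbrace{\mathbb E_n[(1-w)\langle v,U\rangle]}_{E_2}-\underbrace{\mathbb E_n[w\langle v,\bar Y-Y\rangle\mathbf 1_{G'}]}_{E_3}+\underbrace{\mathbb E_n[w\langle v,Y\rangle\mathbf 1_{G'^c}]}_{E_4}.$$
We bound each term uniformly in $v$ and $w$.

*Term $E_1$.* By (5),
$$\mathbb E\big[|\langle v,Z-\bar Y\rangle|\mathbf 1_{G'}\big]\le\sqrt s\cdot\frac{4\Lambda V}{\Lambda\tau}=4\zeta.\tag{6}$$
Hölder's inequality gives $|\mathbb E[\langle v,Z\rangle\mathbf 1_{G'^c}]|\le(\eta/\lambda)^{1/q}\le\zeta$. Applying (I2) to each coordinate and using (4), we get $\|\mathbb E_nU-\mathbb EU\|_\infty\le(\sqrt8+4/3)\zeta/\sqrt s$. Thus $|E_1|\le10\zeta$.

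*Term $E_2$.* Let $F=\sup_v\mathbb E_n(|\langle v,U\rangle|-H)_+$, with the supremum over $s$-sparse unit vectors. Constraint (a) gives $|E_2|\le7\eta H+F=7\zeta+F$. Since $(|x|-H)_+\le|x|^\alpha H^{1-\alpha}$, inequality (6) implies
$$\mathbb E(|\langle v,U\rangle|-H)_+\le\zeta+4\zeta.$$
The map $x\mapsto(|x|-H)_+$ is $1$-Lipschitz. Symmetrization, the contraction principle and (I3) therefore give, for independent uniform signs $\epsilon_i$,
$$\mathbb EF\le5\zeta+2\sqrt s\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iU_i\Big\|_\infty\le5\zeta+2\big(\sqrt8+\tfrac13\big)\zeta\le12\zeta.$$
The functions defining $F$ are bounded by $\sqrt s\Lambda\tau$. By (I1) and (4), $F\le25\zeta$, so $|E_2|\le32\zeta$.

*Term $E_3$.* Constraint (b) gives $|E_3|\le9\zeta$.

*Term $E_4$.* Constraint (c) gives
$$\mathbb E_n[w\langle v,Y\rangle^2]\le13V+\|v\|_1^2\cdot9\lambda V/s\le22\lambda V.$$
By (I1) and $\lambda\le s$, we have $\mathbb E_n\mathbf 1_{G'^c}\le3\eta/\lambda$. Cauchy–Schwarz yields $|E_4|\le\sqrt{66\eta V}\le9\zeta$.

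The four bounds sum to $60\zeta$. The total failure probability is at most $(d^2+3d+3)e^{-L}\le\delta$. ∎

## Appendix C: Proof of Theorem 2 (Lower Bound)

Throughout, $k$ is sufficiently large in terms of $\alpha$ and $\kappa$.

### C.1 The distributions

Set
$$n_*=k^{2-\alpha/2},\qquad\rho=k^{-\alpha/2},\qquad p=k/n_*,\qquad p_0=k^{-3}.$$
Then $\rho p=1/k$ and $\rho p^2=1/n_*$. Also $k^{-1/2}\le p\le k^{-\beta}$ and $p_0\le n_*^{-2}$.

For any $J\subseteq[d]$, define a law $P_J$ on bits $(N_j,T_j)_{j\le d}$. First draw $u\sim\mathrm{Ber}(\rho)$. Given $u$, all bits are independent, with
$$N_j\sim\mathrm{Ber}(up),\ \ T_j\sim\mathrm{Ber}(up^2)\quad(j\in J),\qquad N_j\sim\mathrm{Ber}(1/k),\ \ T_j\sim\mathrm{Ber}(p_0)\quad(j\notin J).$$
Write $Q=P_\emptyset$, and define
$$W_j=k^{-1/2}\,(1-n_*p_0-kN_j+n_*T_j).$$
Let $\eta=(200\varepsilon)^q\le1$, and let $A\sim\mathrm{Ber}(\eta)$ be independent of the bits. The distribution $\mathcal D_J$ is the law of $X=A\eta^{-1/\alpha}W/40$. We call a sample *active* if $A=1$.

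We check the assumptions for $|J|\le k$. If $j\notin J$, then $W_j$ has mean zero and variance at most $2$. If $j\in J$, then $kp=n_*p^2$ shows that $\mathbb E[W_j\mid u]=(1-n_*p_0)/\sqrt k$ for both values of $u$. The conditional variance is zero when $u=0$, and at most $kp+k\le2k$ when $u=1$.

Given $u$, the coordinates of $W-\mathbb EW$ are thus independent and centered. Their variances are at most $h^2$, where $h^2=2$ if $u=0$ and $h^2=2k$ if $u=1$. Since $\mathbb Eh^\alpha\le2\cdot2^{\alpha/2}\le3^\alpha$, Jensen's inequality shows that $W-\mathbb EW$ is $3$-regular.

As $\|\mathbb EW\|_2\le1$, Lemma 1 shows that $W$ is $12$-regular. So is $A\eta^{-1/\alpha}W$, whose mean has norm at most one. By Lemma 1 again, its centered version is $39$-regular. Hence $\mathcal D_J$ satisfies both assumptions with $\nu=1$. For $|S|=k$, the mean of $\mathcal D_S$ is supported on $S$ and has norm $\eta^{1/q}(1-n_*p_0)/40\ge2.5\varepsilon$.

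Finally, let $m=\lfloor n_*k^{-\beta}\rfloor$. Then $m\ge k$, $n\eta\le m/6$ and $Dp\le1/4$.

### C.2 Small sets of planted columns

Fix $J$ with $|J|=c$, and let $x$ be a configuration of the bits indexed by $J$. Write $t=\sum_{j\in J}N_j$ and $t'=\sum_{j\in J}T_j$. The *excess* of $x$ is $e(x)=(t-1)_++t'$. In expressions involving $x$, the symbols $P_J$ and $Q$ denote marginals on $J$. Note that $P_S$ and $P_J$ have the same marginal on $J$ whenever $J\subseteq S$.

**Lemma 4.** *If $cp\le1/4$, then*
$$P_J(e>0)+Q(e>0)+\sum_{x:\,e(x)=0}\frac{(P_J(x)-Q(x))^2}{Q(x)}\le\frac{14c^2}{n_*}.$$

*Proof.* Union bounds give
$$P_J(e>0)\le\rho\big(c^2p^2/2+cp^2\big)\le\frac{2c^2}{n_*},\qquad Q(e>0)\le\frac{c^2}{2k^2}+cp_0\le\frac{2c^2}{n_*}.$$
The configurations with zero excess are the empty one and the $c$ configurations with a single dip. A single dip has probability
$$k^{-1}(1-p)^{c-1}(1-p^2)^c\ \text{ under }P_J,\qquad k^{-1}(1-1/k)^{c-1}(1-p_0)^c\ \text{ under }Q.$$
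Both numbers lie in $[(1-2cp)/k,\,1/k]$. They are therefore at least $1/(2k)$ and differ by at most $2c/n_*$. Together, these configurations contribute at most $8c^3k/n_*^2=8c^3p/n_*\le2c^2/n_*$.

Since probabilities sum to one, the two probabilities of the empty configuration differ by at most $\min\{1,4c^2/n_*\}$. Its probability under $Q$ is at least $1/2$, so it contributes at most $8c^2/n_*$. ∎

### C.3 Statistical queries

Let $\mathrm H(P,P')^2=\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2$. Each summand is at most both $P(x)+P'(x)$ and $(P(x)-P'(x))^2/P'(x)$. Lemma 4 therefore gives
$$\mathrm H(P_J,Q)^2\le14|J|^2/n_*\qquad\text{for }|J|\le D.\tag{7}$$

Put $\Delta(x,y)=\mathrm H(\mathrm{Ber}(x),\mathrm{Ber}(y))$. If $\Delta(x,y)\le1/(4\sqrt n)$, then $y$ is a valid $\mathrm{VSTAT}(n)$ answer to a query with expectation $x$. To see this, assume by symmetry that $x\le1/2$. Then
$$|x-y|\le\Delta\,(2\sqrt x+\Delta)\le\sqrt{\frac{x(1-x)}{2n}}+\frac1{16n},$$
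which is within the tolerance.

Fix a query $\phi$, and let $x_J$ be its expectation under $\mathcal D_J$. Let $\mathcal B$ be the family of $k$-sets $S$ with $x_S>x_\emptyset$ and $\Delta(x_S,x_\emptyset)>1/(4\sqrt n)$. We claim that $\mathcal B$ contains less than a $2^{-D}$ fraction of all $k$-sets.

Suppose otherwise, and draw $S$ uniformly from $\mathcal B$. Choose $J$ maximal under inclusion subject to $\Pr(J\subseteq S)\ge(2k/d)^{|J|}$. Such a set exists because the empty set qualifies. Since $\Pr(J\subseteq S)\le2^D(k/d)^{|J|}$, we have $|J|\le D$. By maximality,
$$\Pr(I\subseteq S\mid J\subseteq S)\le(2k/d)^{|I|}\qquad\text{for all }I\text{ disjoint from }J.\tag{8}$$

Let $\bar P=\mathbb E[P_S\mid J\subseteq S]$. We compare $\bar P$ with $P_J$ conditionally on $u$. The likelihood ratio of one planted coordinate to one null coordinate has second moment at most $k^4$, because every null atom has mass at least $k^{-4}$. Let $S,S'$ be independent draws conditioned to contain $J$. By (8),
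$$1+\chi^2\big(\bar P(\cdot\mid u)\,\big\|\,P_J(\cdot\mid u)\big)\le\mathbb E\,k^{4|(S\cap S')\setminus J|}\le\mathbb E\sum_{I\subseteq S\setminus J}k^{4|I|}\Big(\frac{2k}d\Big)^{|I|}\le\Big(1+\frac{2k^5}d\Big)^k\le1+\frac1{n_*}.$$
Since $\mathrm H^2\le\chi^2$ and $\mathrm H^2$ is jointly convex, $\mathrm H(\bar P,P_J)^2\le1/n_*$. Together with (7), this gives $\mathrm H(\bar P,Q)\le5D/\sqrt{n_*}$.

Let $\bar x=\mathbb E[x_S\mid J\subseteq S]$. Inactive samples have the same law under every hypothesis, so convexity and data processing give
$$\Delta(\bar x,x_\emptyset)^2\le\frac{25\eta D^2}{n_*}\le\frac{25k^{-\beta/2}}n\le\frac1{16n}.$$
However, $\Delta(\cdot,x_\emptyset)$ is increasing to the right of $x_\emptyset$, so the definition of $\mathcal B$ forces $\Delta(\bar x,x_\emptyset)>1/(4\sqrt n)$. This contradiction proves the claim. The same argument applies to $1-\phi$. Thus $x_\emptyset$ is a valid answer under $\mathcal D_S$ for all but a $2^{1-D}$ fraction of the sets $S$.

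Let the oracle answer $x_\emptyset$ whenever this is valid. Under $\mathcal D_\emptyset$, the algorithm returns a vector of norm at most $\varepsilon$ with probability at least $2/3$. Suppose it makes fewer than $2^D/6$ queries. For uniform $S$ and the same internal randomness, its transcript under $\mathcal D_S$ then differs from the null transcript with probability less than $1/3$. For some $S$, it therefore returns a vector of norm at most $\varepsilon$ with probability greater than $1/3$. Such a vector has error greater than $\varepsilon$. This proves part 1.

### C.4 Low-degree tests

Condition on the set of active samples, which has the same law under $\mathbb P$ and $\mathbb Q$. Since $n\eta\le m/6$, the Chernoff bound shows that it has more than $m$ elements with probability at most $2^{-m}\le1/k$. In that case, let $\widetilde{\mathbb P}$ agree conditionally with $\mathbb Q$. From now on, fix an active set of size at most $m$ and work with the bits of the active samples.

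**The conditioning event.** For $J\subseteq S$, let $e_J$ be the total excess on $J$ over the active samples. Put $K=8/\beta$ and
$$\mathcal G=\{e_J\le K|J|\text{ for all }J\subseteq S\text{ with }1\le|J|\le D\}.$$
Let $y=k^{\beta/4}$ and $|J|=c\le D$, so that $cpy\le1$ and $2c^2p^2y\le1$. For a single sample,
$$\mathbb E[y^{(t-1)_+}\mid u=1]\le1+\sum_{i\ge2}\frac{(cp)^iy^{i-1}}{i!}\le1+c^2p^2y,\qquad\mathbb E[y^{t'}\mid u=1]\le\exp(cp^2y).$$
The variables $t$ and $t'$ are independent given $u=1$, and the excess vanishes when $u=0$. Hence
$$\mathbb E\,y^{e(x)}\le1+\rho\big(\exp(2c^2p^2y)-1\big)\le1+4c^2y/n_*.$$
Multiplying over the active samples gives $\mathbb Ey^{e_J}\le\exp(4k^{-\beta/4})\le2$. Since $y^K=k^2$, Markov's inequality and a union bound yield
$$\Pr(\mathcal G^c\mid S)\le\sum_{c\ge1}k^c\cdot2k^{-2c}\le4/k.$$
Define $\widetilde{\mathbb P}$ by drawing $S$ uniformly and then drawing the bits conditionally on $\mathcal G$. Together with the bound on the active set, this gives $\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le5/k$.

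**Second moments on small sets.** Fix $J\subseteq S$ with $1\le|J|=c\le D$. Let $\ell_J$ and $\widetilde\ell_J$ be the densities of the columns in $J$ relative to the null, before and after conditioning on $\mathcal G$. Then
$$\widetilde\ell_J\le\frac{\ell_J\,\mathbf 1\{e_J\le Kc\}}{\Pr(\mathcal G\mid S)}.$$
If $e(x)>0$, then $t+t'\le2e(x)$, and so $Q(x)\ge\frac12p_0^{\,t+t'}\ge k^{-7e(x)}$. If $e(x)=0$, we use the identity $P^2/Q=2P-Q+(P-Q)^2/Q$. Lemma 4 now gives
$$\sum_x\frac{P_J(x)^2}{Q(x)}\,k^{-7e(x)}\le1+\frac{14c^2}{n_*}.$$
We have $\mathbf 1\{e_J\le Kc\}\le k^{7Kc-7e_J}$, and the samples are independent. Therefore
$$\mathbb E_{\mathbb Q}\widetilde\ell_J^{\,2}\le\frac{k^{7Kc}\exp(14c^2m/n_*)}{(1-4/k)^2}\le4k^{7Kc}.\tag{9}$$

**Projection onto low column degree.** Given the active set, the columns are independent under $\mathbb Q$. Every function $g$ of the bits thus has an orthogonal Efron–Stein decomposition $g=\sum_Jg^{=J}$ over sets of columns. A function of column degree at most $D$ has no component with $|J|>D$.

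Let $\widetilde\ell$ be the density of $\widetilde{\mathbb P}$. It is the average over $S$ of densities that depend only on the columns in $S$. For fixed $S$, the component at $J$ vanishes unless $J\subseteq S$. When $J\subseteq S$, it is an orthogonal projection of $\widetilde\ell_J$. Since $\Pr(J\subseteq S)\le(k/d)^{|J|}$, the triangle inequality and (9) give
$$\sum_{1\le|J|\le D}\|\widetilde\ell^{\,=J}\|_{L_2(\mathbb Q)}^2\le\sum_{c\ge1}d^c\Big(\frac kd\Big)^{2c}4k^{7Kc}=4\sum_{c\ge1}\Big(\frac{k^{2+7K}}d\Big)^c\le\frac8k.$$
The last step uses $d\ge k^{60/\beta}\ge k^{3+7K}$.

By Cauchy–Schwarz, every $f$ of column degree at most $D$ satisfies
$$|\mathbb E_{\widetilde{\mathbb P}}f-\mathbb E_{\mathbb Q}f|\le\sqrt{8/k}\,\big(\mathbb E_{\mathbb Q}f^2\big)^{1/2}$$
conditionally on each active set. Jensen's inequality removes the conditioning. Applying the resulting bound to $f-\mathbb E_{\mathbb Q}f$ proves part 2. ∎
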